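\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vW}{\mathbf{W}}

\title{Shorter proofs of two compatibility thresholds\\ for correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phillips recently completed the proof that every $d\times d$ correlation matrix
can be realised with arcsine margins if and only if $d\le5$. His counterexample in
dimension 6 rests on a quartic identity for the icosahedron. We give a simpler
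proof, which needs no such identity. Realising the Gram matrix of the edges of a
regular tetrahedron would give four random variables with arcsine differences, and
the squared modulus of a sum of four exponentials would then have negative mean. We
also shorten Wang and Zhang's proof that the corresponding condition for uniform
margins is $d\le9$. Both directions of both theorems are proved in full.
\end{abstract}

\section{Introduction}

Fixing the margins of a random vector can restrict its correlations. Let $P_d$
denote the set of $d\times d$ correlation matrices, or equivalently of Gram matrices
of $d$ unit vectors. Given a standardised law $F$ (one with mean $0$ and variance
$1$), put
\[
  S_d^F=\bigl\{(\E[X_jX_k])_{j,k\le d}\;:\;X_1,\dots,X_d\text{ all have law }F\bigr\}
  \subseteq P_d .
\]
The compatibility problem is to decide when this inclusion is an equality. For
uniform $F$ it is the question of Embrechts, McNeil and Straumann \cite{EMS2002}
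on matrices of Spearman's rho. There, equality holds for $d\le9$ by Devroye and
Letac \cite{DL2015}. It was disproved for $d\ge12$ by Wang, Wang and Wang
\cite{WWW2019}, and then, independently, for $d\ge11$ by Phillips \cite{P2026} and
for $d\ge10$ by Wang and Zhang \cite{WZ2026}.

For the arcsine law, Devroye and Letac proved equality when $d\le5$ and conjectured
that it fails at $d=6$. Phillips \cite[Thm.~4.1]{P2026} confirmed this, and his is
the only earlier proof we know. He shows, by a calculation with the golden ratio,
that the fourth powers of the projections of $\vx\in\R^3$ on the diagonals of an
icosahedron sum to $\frac65|\vx|^4$. He then constructs an isotropic random vector
from a rank decomposition, substitutes it in this identity, and contradicts
Jensen's inequality.

Our main purpose is to give a simpler proof of that result
(Theorem~\ref{thm:arcsine}). We take the six edges of a regular tetrahedron, and
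use only that they have equal length and are the differences of four points. Six
random variables with the same Gram matrix must be the differences of four random
variables. If they share a law, the real part of its characteristic function is
therefore at least $-\frac13$ everywhere, and five terms of a power series show
that the arcsine law violates this bound. No coordinates, quartic identity or
isotropic vector enter the argument.

The positivity of a squared exponential sum is an old tool. It underlies the lower
bound of R\'edei and R\'enyi \cite{RR1949} for difference bases (see also
\cite{BT2019}), and Golinskii, Malamud and Oridoroga \cite{GMO2015} test Bessel
kernels for positive definiteness on a regular simplex with its centre. To our
knowledge it has not been applied to the present problem before.

As a complement, Theorem~\ref{thm:uniform} treats uniform margins, and so also
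covers the other theorem of \cite{P2026}. Here we keep the configuration of
\cite{WZ2026} and the fourth-moment method of \cite{WWW2019}. The symmetrisation
and covariance estimates of \cite{WZ2026} are replaced by one pointwise inequality.

\section{Two reductions}\label{sec:red}

We use one lemma for each direction, and neither is new. The first says that random
variables inherit the linear relations of vectors with the same Gram matrix. It is
a coordinate-free form of the necessary condition in \cite[Thm.~2.2]{WWW2019} and
\cite[\S2]{P2026}. Random variables that agree almost surely are identified.

\begin{lemma}[after \cite{WWW2019}]\label{lem:lin}
Suppose that $F$ is standardised and $S_d^F=P_d$. Given unit vectors
$\va_1,\dots,\va_m$ with $m\le d$, there is a linear map $T$ from their span to a
space of random variables such that $T\va_j\sim F$ for all $j$, and
$\E[(T\vx)^2]=|\vx|^2$ for all $\vx$ in the span.
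\end{lemma}

\begin{proof}
Repeating a vector, we may assume $m=d$. By hypothesis there are $X_j\sim F$ with
$\E[X_jX_k]=\ip{\va_j}{\va_k}$. Then $\E[(\sum c_jX_j)^2]=|\sum c_j\va_j|^2$ for all
real $c_j$, so $T(\sum c_j\va_j)=\sum c_jX_j$ is well defined and has both
properties.
\end{proof}

The second lemma is the argument of Devroye and Letac. Its induction step is the
standard perturbation that bounds the rank of an extreme correlation matrix
\cite{GPW1990,LT1994}. We include it so that the positive direction, which
\cite{P2026} and \cite{WZ2026} quote, is also proved here.

\begin{lemma}[after \cite{DL2015}]\label{lem:sphere}
Let $\vW$ be uniform on the sphere of radius $\sqrt r$ about the origin of $\R^r$,
and let $F$ be the law of its first coordinate. Then $S_d^F=P_d$ for
$d<\binom{r+2}2$.
\end{lemma}

\begin{proof}
By symmetry, $\E\vW=0$, $\E[\vW\vW^{\top}]=I$, and $\ip{\va}{\vW}\sim F$ for every
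unit vector $\va$. We show that each $R\in P_d$ lies in $S_d^F$ by induction on its
rank $k$. If $k\le r$, then $R=AA^{\top}$ for a $d\times r$ matrix $A$ with unit
rows, and $A\vW$ realises $R$.

If $k>r$, write $R=AA^{\top}$ with $A$ of size $d\times k$ and rank $k$. Since
$\binom{k+1}2>d$, there is a symmetric $k\times k$ matrix $H\ne0$ for which
$AHA^{\top}$ has zero diagonal. Being nonzero with trace zero, $AHA^{\top}$ is
indefinite, and hence so is $H$. Let $-\alpha<0<\beta$ be the extreme eigenvalues of
$H$. The matrices
\[
  R_1=A(I+H/\alpha)A^{\top},\qquad R_2=A(I-H/\beta)A^{\top}
\]
belong to $P_d$ and have rank less than $k$, so both are realised with margins $F$.
A mixture of the two joint laws realises $(\alpha R_1+\beta R_2)/(\alpha+\beta)=R$.
\end{proof}

\section{Arcsine margins: dimension 6}\label{sec:6}

In this section $\Theta$ is a uniform angle and $F$ is the law of
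$\sqrt2\cos\Theta$, the standardised arcsine law.

\begin{theorem}[\cite{DL2015,P2026}]\label{thm:arcsine}
With arcsine margins, $S_d^F=P_d$ if and only if $d\le5$.
\end{theorem}

\begin{proof}
($\Leftarrow$) Take $r=2$ in Lemma~\ref{lem:sphere}.

($\Rightarrow$) Suppose that $S_d^F=P_d$ with $d\ge6$. Let $\vp_1,\vp_2,\vp_3$ and
$\vp_4=0$ be the vertices of a regular tetrahedron with unit edges. Apply
Lemma~\ref{lem:lin} to the six vectors $\vp_j-\vp_k$, $j<k$, and put $Z_j=T\vp_j$.
Then $Z_j-Z_k\sim F$ for all $j<k$. With $t=2\sqrt2$ we obtain
\begin{equation}\label{eq:square}
\begin{aligned}
  0\le\E\Bigl|\sum_{j=1}^4e^{itZ_j}\Bigr|^2
  &=4+2\sum_{j<k}\E\cos\bigl(t(Z_j-Z_k)\bigr)\\
  &=4+12\,\E\cos(4\cos\Theta).
\end{aligned}
\end{equation}
However, the cosine series and $\E[\cos^{2n}\Theta]=4^{-n}\binom{2n}n$ give
\begin{equation}\label{eq:series}
  \E\cos(4\cos\Theta)=\sum_{n\ge0}\frac{(-4)^n}{(n!)^2}
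  <1-4+4-\frac{16}9+\frac49=-\frac13,
\end{equation}
because the omitted terms begin with a negative one, alternate in sign, and
strictly decrease in absolute value. This contradicts \eqref{eq:square}.
\end{proof}

\begin{remark}
Listing the edges as $\vp_1,\vp_2,\vp_3,\vp_1-\vp_2,\vp_1-\vp_3,\vp_2-\vp_3$ gives
the rational counterexample
\[
  M=\frac12\begin{pmatrix}
  2&1&1&1&1&0\\
  1&2&1&-1&0&1\\
  1&1&2&0&-1&-1\\
  1&-1&0&2&1&-1\\
  1&0&-1&1&2&1\\
  0&1&-1&-1&1&2
  \end{pmatrix}\in P_6\setminus S_6^F .
\]
For this matrix even Lemma~\ref{lem:lin} can be skipped. If $X_1,\dots,X_6$ realised
$M$, then $X_4-X_1+X_2$, $X_5-X_1+X_3$ and $X_6-X_2+X_3$ would have second moment
zero, so \eqref{eq:square} would hold for $(Z_1,\dots,Z_4)=(X_1,X_2,X_3,0)$.
\end{remark}

\begin{remark}
The sum in \eqref{eq:series} is the Bessel value $J_0(4)$. The same proof excludes
$M$ for any standardised law with $\E\cos(tX)<-\frac13$ for some $t$. The
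icosahedral argument extends in a different direction, to standardised laws with
fourth moment below $\frac95$. The uniform law meets neither condition, as
Lemma~\ref{lem:sphere} with $r=3$ requires.
\end{remark}

\section{Uniform margins: dimension 10}\label{sec:10}

Now let $u$ be the standardised uniform law. Its support is $[-\sqrt3,\sqrt3]$ and
its fourth moment is $\frac95$. The set $S_d^u$ consists of the $d\times d$
Spearman matrices.

\begin{theorem}[\cite{DL2015,WZ2026}]\label{thm:uniform}
With uniform margins, $S_d^u=P_d$ if and only if $d\le9$.
\end{theorem}

\begin{proof}
($\Leftarrow$) Take $r=3$ in Lemma~\ref{lem:sphere}. A coordinate of $\vW$ has law
$u$, by Archimedes' theorem that the area of a spherical zone is proportional to
its height.

($\Rightarrow$) Suppose that $S_d^u=P_d$ with $d\ge10$. Let $\ve_0,\dots,\ve_3$ be
an orthonormal basis of $\R^4$, and apply Lemma~\ref{lem:lin} to the ten unit
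vectors
\[
  \frac{\ve_0\pm\sqrt2\,\ve_j}{\sqrt3}\quad(j=1,2,3),\qquad
  \frac{\ve_1\pm\ve_2\pm\ve_3}{\sqrt3},
\]
which are those of \cite{WZ2026} up to sign. The first six span $\R^4$, so we may
put $V_j=T\ve_j$ and $Q=V_1^2+V_2^2+V_3^2$. Then $\E[V_0^2]=1$ and $\E Q=3$. Odd
powers cancel on summing over the signs, leaving
\begin{align*}
  \sum_{j=1}^3\sum_{\pm}(V_0\pm\sqrt2\,V_j)^4
    &=6V_0^4+24V_0^2Q+8(V_1^4+V_2^4+V_3^4),\\
  \sum_{\pm,\pm}(V_1\pm V_2\pm V_3)^4&=12Q^2-8(V_1^4+V_2^4+V_3^4).
\end{align*}
Each of the ten terms on the left has mean $9\cdot\frac95$. Add the two lines, take
expectations and divide by $6$. Since $4\ge2\sqrt2$ and variances are nonnegative,
\[
  27=\E\bigl[V_0^4+4V_0^2Q+2Q^2\bigr]
  \ge\E\bigl[(V_0^2+\sqrt2\,Q)^2\bigr]\ge(1+3\sqrt2)^2=19+\sqrt{72}.
\]
This is false, as $\sqrt{72}>8$.
\end{proof}

\begin{remark}
Adding $6V_0^4$ to the ten fourth powers gives $12(V_0^2+Q)^2$. Up to scaling and an
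orthogonal change of variables, this is the eleven-term identity of Reznick
\cite[(9.27)(i)]{Reznick1992} used in \cite{P2026}. Thus the ten lines of Wang and
Zhang are the eleven of Phillips with one removed. That line can be spared because
the quartic only has to dominate the square of a suitable quadratic form.
\end{remark}

\subsection*{Acknowledgements and disclosures}
Both theorems, both lemmas and the ten vectors of Section~\ref{sec:10} are due to
the authors cited with them. The contributions of this note are the tetrahedral
counterexample with its proof, and the shorter verification in
Section~\ref{sec:10}. The arguments and the text were produced by a large language
model.

\end{document}
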